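# One-Dimensional Fitting with Convex Gap Costs: $O(N\log\log N)$ Time for Piecewise Linear and $O(N(\log\log N)^2)$ Time for Piecewise Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm for the problem

$$\min\ \sum_{j=1}^{m} f_j(x_j)+\sum_{j=1}^{m-1} g_j(x_{j+1}-x_j),$$

where $f_j$ and $g_j$ are convex functions with $N$ pieces in total, the value $+\infty$ is allowed, and an optimum solution is assumed to exist. With unit-cost arithmetic, it takes $O(N\log\log N)$ time for piecewise linear functions and $O(N(\log\log N)^2)$ time for piecewise quadratic functions. In particular, the fitting problem that Imai solved in $O(n\log n)$ time can be solved in $O(n\log\log n)$ time even if the points have weights and every gap has its own lower and upper bound. For such two-sided bounds, the best published bound known to us is $O(n\log n)$.

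## 1. Introduction

We study the following problem of placing points on a line:

$$\min\ \sum_{j=1}^{m} f_j(x_j)+\sum_{j=1}^{m-1} g_j(x_{j+1}-x_j). \tag{Q}$$

Each $f_j$ and $g_j$ is convex and continuous on a nonempty closed interval, and is $+\infty$ outside it. It is given by listing its pieces from left to right, each piece being a polynomial of degree at most two. The total number of pieces is $N$. In the *linear case* all pieces have degree at most one. We assume that an optimum solution exists, and that an arithmetic operation or a comparison on reals takes unit time.

Imai [5], motivated by VLSI layout, gave an $O(n\log n)$-time algorithm for

$$\min\ \sum_{j}\sum_{i\in I_j}|x_j-a_i|\qquad\text{s.t. } x_1\le x_2\le\cdots\le x_m, \tag{P}$$

where the sets $I_j$ partition $\{1,\dots,n\}$. This is a linear case of (Q) with $N=O(n)$: use one variable for each $a_i$, and require the gaps to be zero within a set and nonnegative between sets. Problem (Q) also admits weights, minimum and maximum distances between neighbors, and penalties for deviating from a preferred distance.

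Kolmogorov, Pock and Rolínek [6] obtained $O(N\log\log N)$ time when each $f_j$ is piecewise linear with $O(1)$ pieces and each $g_j$ is linear on either side of $0$. With large enough slopes this covers (P), so for (P) alone our bound equals theirs. Their method solves 0–1 problems that decide which variables exceed a threshold. That reduction depends on the special form of $g_j$, and does not apply even to $0\le x_{j+1}-x_j\le 1$.

For general gap costs the published bounds known to us are $O(N\log N)$. In the linear case this follows from Tseng and Luo [11] or Booth and Tarjan [3]. Ahuja and Hochbaum [2] obtained it for capacitated linear-cost lot sizing with backorders, where $x_j$ is the inventory. Agarwal, Phillips and Sadri [1] obtained it for least-squares Lipschitz isotonic regression.

We solve (Q) in $O(N\log\log N)$ time in the linear case and in $O(N(\log\log N)^2)$ time in general. This improves the bounds above for finding an optimum solution on a chain. The usual dynamic program computes all breakpoints of a value function, and so has to sort. We use prune-and-search [7] on these breakpoints instead. The difficulty is that they are not given in the input. We obtain pivots by recursing on a short prefix of the input, and show that the cost of this recursion is paid for by the breakpoints it eliminates.

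## 2. Preliminaries

Add a variable $x_0$ with $f_0(x)=x^2/2$ and $g_0\equiv0$. This does not affect the other variables. The following optimality condition is standard.

**Lemma 2.1.** A vector $x$ is optimum if and only if there is a vector $y$ with $y_{-1}=y_m=0$ such that

$$y_j-y_{j-1}\in\partial f_j(x_j)\quad(0\le j\le m),\qquad y_j\in\partial g_j(x_{j+1}-x_j)\quad(0\le j<m). \tag{1}$$

If $y$ satisfies (1) with one optimum solution, it does so with every optimum solution.

Proof: Each function is the sum of a finite convex function and the indicator of an interval. Hence the subdifferential of the objective can be computed term by term [9, Theorems 23.8 and 23.9], and (1) says that it contains $0$.

For another optimum solution $x'$, add up the subgradient inequalities given by (1). The linear terms cancel, so each inequality is tight at $x'$. The same numbers are therefore subgradients at $x'$. □

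For large $M$, define (Q$_M$) as follows. Beyond a finite left or right end of its domain, continue each $f_j$ linearly with slope $-M$ or $M$, respectively. Restrict each $g_j$ to $[-M,M]$.

**Lemma 2.2.** For all sufficiently large $M$, every optimum solution of (Q$_M$) is optimum for (Q).

Proof: Fix $(x^*,y^*)$ satisfying (1) for (Q). For large $M$ the new functions are convex, $(x^*,y^*)$ satisfies (1) for (Q$_M$) with the same objective value, and $|y_j^*-y_{j-1}^*|<M$ for all $j$.

Any optimum solution $x$ of (Q$_M$) satisfies (1) with $y^*$. Outside its original domain, $f_j$ has slope $\pm M$, so $x_j$ lies in that domain. The two objectives thus agree at $x$. □

We keep $M$ symbolic. Coordinates of points, and constant terms of lines and maps, have the form $\alpha+\beta M$ and are compared as $M\to\infty$. Slopes and matrix entries are ordinary reals. Every segment is stored with the equation of its line, so symbolic numbers are only added, compared and scaled by reals.

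The output $x(M)$ is then affine in $M$, and is optimum for (Q) for all large $M$. In $O(N)$ time choose a real $M_0$ such that, for $M\ge M_0$, every nonconstant coordinate or gap of $x(M)$ is beyond all breakpoints of its original function. For $M\ge M_0$ the objective of (Q) at $x(M)$ is a single polynomial in $M$. It is eventually constant, hence constant, and $x(M_0)$ is optimum.

From now on we may therefore assume that every $f_j$ is finite everywhere and every $g_j$ has a bounded domain.

## 3. Incremental Algorithm

This section puts the known dynamic program (compare [1,3,11]) in the form we need. Condition (1) describes a walk in the plane,

$$(x_0,y_0)\to(x_1,y_0)\to(x_1,y_1)\to\cdots\to(x_m,y_m),$$

from the line $y=x$ to the line $y=0$. A vertical move adds an element of $\partial f_j(x)$ to $y$. A horizontal move adds an element of $(\partial g_j)^{-1}(y)$ to $x$.

The graphs of $\partial f_j$ and $(\partial g_j)^{-1}$ are nondecreasing polygonal lines defined over the whole real line. Write each as a sum with one term per edge, where the term follows that edge, up to an additive constant, and is constant before and after it. This divides the moves into $\tau=O(N)$ *steps*.

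Step $t$ has a graph $S_t$ with at most two vertices. Its edges are numbered from $0$, left to right. If it has a vertical edge, necessarily the middle one, the step is a *jump*. A V-step may move $(x,y)$ to $(x,y+s)$ for any $(x,s)\in S_t$. An H-step is the same with the coordinates exchanged, and all statements about V-steps apply to H-steps in this way.

If edge $i$ of $S_t$ lies on the line $s=cx+b$, it defines the *shear*

$$A_{t,i}(x,y)=(x,\ y+cx+b),\qquad c\ge0 .$$

Its matrix is nonnegative and has determinant 1. In the linear case every shear is a translation.

The incremental algorithm constructs polygonal curves $\Gamma_0,\dots,\Gamma_\tau$, where $\Gamma_0$ is the line $y=x$. Along each curve, both coordinates are nondecreasing and run from $-\infty$ to $+\infty$.

Let step $t$ be a V-step. For each vertex $(a,s)$ of $S_t$, there is a unique edge of $\Gamma_{t-1}$ along which $x-a$ passes from nonpositive to positive. Cut this edge at its point $p$ with $x=a$. Map the resulting parts of $\Gamma_{t-1}$, in order, by the shears of the nonvertical edges of $S_t$. For a jump there is only one cut, and we join the two images of $p$ by an *inserted edge*. The result is $\Gamma_t$. It is again monotone, and its two end rays still have positive finite slope.

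The new vertex $p+(0,s)$ is called a *mark born at time $t$*. Marks keep their identity when later steps move them. Edges of length zero are retained, with the line they inherit. Since steps preserve the order along the curve, all marks are totally ordered by a relation $\prec$. Two facts follow directly from the construction.

**(F1)** An older mark precedes the mark created by the vertex $(a,s)$ of $S_t$ if and only if its $x$-coordinate on $\Gamma_{t-1}$ is at most $a$. In particular, no older mark lies between the two marks of a jump.

**(F2)** Suppose that an edge of $\Gamma_t$, or an older mark, is preceded by exactly $i$ marks born at time $t$. If edge $i$ of $S_t$ is vertical, the object is the inserted edge. Otherwise it is the image under $A_{t,i}$ of the same mark of $\Gamma_{t-1}$, or of a part of the edge of $\Gamma_{t-1}$ preceded by the same older marks.

As an example, minimize $|x_1|+|x_2-5|$ subject to $0\le x_2-x_1\le2$. Omitting marks that depend on $M$, the vertices are

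$$\begin{aligned}
\text{after } f_1:\quad&(0,-1),(0,1);\\
\text{after } g_1:\quad&(0,-1),(0,0),(2,0),(2,1);\\
\text{after } f_2:\quad&(0,-2),(0,-1),(2,-1),(2,0),(5,0),(5,2).
\end{aligned}$$

Tracing $(5,0)$ back gives the optimum solution $x_1=3$, $x_2=5$. The two marks of $f_1$ have been pulled apart, so the order of the data no longer determines the order of the marks.

Call a mark *low* if its $y$-coordinate on $\Gamma_\tau$ is at most $0$, and *high* otherwise. All low marks precede all high marks.

**Lemma 3.1.** If it is known which marks are low, an optimum solution can be found in $O(N)$ time.

Proof: Let $E_t$ be the edge of $\Gamma_t$ that separates its low marks from its high marks. By (F2), $E_t$ is either the inserted edge of step $t$ or the image of a part of $E_{t-1}$ under a known shear. One forward pass therefore gives the lines of all $E_t$. When $E_t$ is inserted, the pass also gives the cut point $p_t$, as the intersection of the line of $E_{t-1}$ with the line of the jump.

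Let $q_\tau$ be the point of $E_\tau$ with $y=0$. Going backward, let $q_{t-1}=p_t$ if $E_t$ is inserted, and otherwise let $q_{t-1}$ be the preimage of $q_t$ under the shear. Then $q_{t-1}\in E_{t-1}$, and step $t$ allows the move from $q_{t-1}$ to $q_t$. This walk leads from $y=x$ to $y=0$, and so gives a solution of (1). □

The marks and edges of $\Gamma_t$ can be kept in a balanced search tree whose nodes hold pending affine maps, as in the affine composition tree of [1]. A step consists of at most two searches and insertions and at most three maps applied to ranges. It takes time logarithmic in the number of marks, which gives $O(N\log N)$ time in total.

## 4. Improved Algorithm

We now classify the marks as low or high without sorting them. Let $K=O(N)$ be the number of marks, and set

$$B=\max(100,\lceil\log_2K\rceil),\qquad
\lambda=\begin{cases}\log B&\text{in the linear case,}\\ \log^2B&\text{in general.}\end{cases}$$

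Our goal is $O(N\lambda)$ time.

A *window at time $t$* is a nonempty set $W$ of consecutive marks of $\Gamma_t$. Every mark born by time $t$ is left of, inside, or right of $W$.

The *base* of $W$ is the last jump up to time $t$ that has one mark left of $W$ and the other right of $W$. The *base line* is the line of its inserted edge at birth. If there is no such jump, the base is time $0$ and the base line is $\Gamma_0$. By (F1), all marks of $W$ are born after the base.

A step after the base is *live* if it has a mark in $W$, and *idle* otherwise. By (F2), an idle step acts as a single shear on the whole part of the curve between the left marks and the right marks.

A *description* of $W$ consists of the base line and a sequence of *items* representing the steps from just after the base to time $t$. An item is one of the following:

- a live step, with each of its marks labeled left, inside or right;
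- an affine map, the composition of the shears of some consecutive idle steps.

The sequence is divided into *blocks*. A block has at most $B$ marks of $W$ and $O(B)$ items, and any two adjacent blocks together have more than $B$ marks of $W$. Thus there are at most $2|W|/B+1$ blocks.

**Lemma 4.1.** A block can be built in $O(B\lambda)$ time so as to support the following operations.

(a) An item can be replaced in $O(\lambda)$ time, leaving the old version of the block available.

(b) Let $u\in W$ be born before the block, and let its position at the start of the block be given. Its position at the end of the block, and the $k$ marks of $W$ born in the block that precede $u$, can be found in $O((k+1)\lambda)$ time. The same holds with "follow" in place of "precede".

Proof: For a live step, let $a^-$ be the abscissa of the first vertex of its graph whose mark is in $W$. Let $A^-$ be the shear of the edge just before this vertex, or the identity if that edge is vertical. By (F1), no mark of $W$ born in a live V-step precedes $u$ exactly when $u$ arrives with $x\le a^-$. In that event $u$ is preceded by just the left marks of the step. By (F2), the edge is then not vertical and $u$ is moved by $A^-$.

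Put the items at the leaves of a balanced binary tree. For a node $\nu$, let $T_\nu$ be the composition of its items, using $A^-$ for each live step. Let $D_\nu$ be the set of points that, when moved in this way, arrive at every live V-step of $\nu$ with $x\le a^-$ and at every live H-step with $y\le a^-$. If $\nu$ has children $\nu',\nu''$ in this order, then

$$T_\nu=T_{\nu''}\circ T_{\nu'},\qquad D_\nu=D_{\nu'}\cap T_{\nu'}^{-1}(D_{\nu''}). \tag{2}$$

The position of $u$ at the start of $\nu$ is in $D_\nu$ if and only if no mark of $W$ born in $\nu$ precedes $u$. If it is in $D_\nu$, we apply $T_\nu$. Otherwise we visit the two children in order, or execute the step directly if $\nu$ is a leaf. This visits $O(1+k\log B)$ nodes.

For (a), we recompute (2) along a copy of one root-to-leaf path [10]. It remains to show that a membership test and an evaluation of (2) each take $O(1)$ time in the linear case and $O(\log B)$ time in general. In the linear case all maps are translations, so $D_\nu$ has the form $\{x\le\alpha,\ y\le\beta\}$ and the claim is clear.

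In general we adapt the method of Overmars and van Leeuwen [8]. We treat the inequalities of V-steps and of H-steps separately. The normal of a V-inequality is the first row of the matrix accumulated before its step, and that of an H-inequality is the second row. A further shear replaces the rows by nonnegative combinations of themselves and preserves their orientation. Hence all normals are nonnegative, and the normals of each kind turn monotonically with time.

In the coordinates $\xi=x-y$, $\eta=x+y$, each inequality bounds $\eta$ above by a linear function of $\xi$. For each kind, the slopes of these functions are monotone in time. We store their lower envelope in a balanced tree with pending affine maps and path copying. Membership tests, splits and joins take $O(\log B)$ time. Applying $T_{\nu'}^{-1}$ takes $O(1)$ time, and preserves the order of the edges because the map preserves orientation.

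To evaluate (2) we must take the minimum of two envelopes $F,G$ whose slopes are separated by some number $\sigma$. (If one envelope is absent, there is nothing to do.) After subtracting $\sigma\xi$, we may assume that $F$ is nonincreasing and $G$ is nondecreasing. We search both trees simultaneously, maintaining an interval that contains the place where $F-G$ changes sign, possibly $\pm\infty$.

A current vertex outside the interior of this interval is passed by descending toward the interval. Otherwise let $(\xi_1,\eta_1)$ and $(\xi_2,\eta_2)$ be the current vertices of $F$ and $G$. If $\eta_1\ge\eta_2$, then $F\ge G$ for $\xi\le\min(\xi_1,\xi_2)$. If $\eta_1<\eta_2$, then $F\le G$ for $\xi\ge\max(\xi_1,\xi_2)$. In either case one search descends a level. Once one function is linear on the interval, we compare it directly with the vertices of the other. The crossing is thus found in $O(\log B)$ time, and two splits and a join give the minimum.

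For "follow", use the abscissa $a^+$ of the last vertex whose mark is in $W$, the shear of the edge just after it, the inequality $x>a^+$, and upper envelopes. □

**Lemma 4.2.** Let a description of a window $W$ at time $t$ be given.

(a) If $|W|=O(B)$, the order of its marks and their positions at time $t$ can be found in $O(B\log B)$ time.

(b) Let $W'\subseteq W$ be a window at time $t$, and suppose we know which marks of $W$ are left of, inside, and right of $W'$. Then a description of $W'$ can be built in $O((|W|+B)\lambda)$ time.

Proof: (a) Run the incremental algorithm from the base line, keeping only the part of the curve between the left marks and the right marks. This part consists of the marks of $W$ born so far and the lines of their incident edges, or of a single line if none has been born. Each new mark of $W$ is created on one of these edges, which is found by (F1). The labels tell how many marks of the step lie to the left, so (F2) determines all new positions and lines. There are $O(B)$ items, each taking $O(\log B)$ time.

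(b) The base of $W'$ is either the base of $W$ or a live step of $W$, and is found by a scan. In the latter case, discard the items up to and including it. Update the labels, replace newly idle steps by their shears, and compose adjacent maps. Then form blocks greedily and build them by Lemma 4.1. □

We call operation (b) *rebuilding*.

We now present the main procedure, TRIM. Its input is a description of a window $W$ at time $t$ with $w=|W|\ge B$. It divides $W$ into three sets $L\prec C\prec R$ with

$$0.29\,w\le|C|\le0.9\,w. \tag{3}$$

It returns a description of $C$ and linked lists of $L$ and $R$ with their sizes. It also returns the last mark of $L$ and the first mark of $R$, when they exist, with their positions at time $t$.

If $w<20B$, TRIM sorts $W$ by Lemma 4.2(a), takes the first $\lceil w/10\rceil$ marks as $L$, sets $R=\emptyset$, and rebuilds for $C$. Otherwise it starts with $C=W$ and $L=R=\emptyset$, and repeats the following *round* while $|C|>0.9w$.

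1. Take the shortest initial sequence of blocks of $C$ that contains at least $w/20$ marks. These blocks, with the base line, describe a window $P$ at an earlier time. Its size $s$ satisfies $B\le w/20\le s\le w/10$.

2. Call TRIM on $P$, obtaining $L'\prec C'\prec R'$. Let $u$ be the last mark of $L'$ and $v$ the first mark of $R'$.

3. By Lemma 4.1(b), carry $u$ and $v$ through the remaining blocks, listing the marks that precede $u$ or follow $v$. Let $k$ be the number of listed marks. This determines the partition
$$C_1\prec\{u\}\prec C_2\prec\{v\}\prec C_3$$
of $C$ and the sizes of its parts. If $L'$ is empty, omit $u$ and put $C_1=\emptyset$. Treat an empty $R'$ in the same way.

4. If $C_2$ is a largest one of $C_1,C_2,C_3$, the round is *ordinary*. Replace $C$ by $C_2$. Its description is that of $C'$ followed by the remaining blocks, in which the at most $k$ affected items are replaced. Merge adjacent blocks that together have at most $B$ marks, composing adjacent maps in them.

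5. Otherwise the round is a *switch*. Replace $C$ by the larger of $C_1$ and $C_3$, rebuilding from the description that $C$ had at the start of the round. This description is still available by Lemma 4.1(a).

The marks removed from $C$ are appended to $L$ or $R$. Whenever $L$ or $R$ grows, its mark adjacent to $C$ is $u$ or $v$, whose position at time $t$ was found in part 3.

The description formed in an ordinary round is valid. Indeed, $C'$ is exactly the set of marks of $C_2$ born in the prefix. It is nonempty, so by (F1) no later jump has marks on both sides of $C_2$. Hence $C'$ and $C_2$ have the same base.

Every round removes a mark, so the procedure halts. The last round leaves at least $(0.9w-2)/3\ge0.29w$ marks. This proves (3).

We next analyze the time. A merge costs $O(B\lambda)$ and reduces the number of blocks in use by one. Only the initial construction and rebuilding can increase that number. We therefore charge one merge in advance to each block they create, which does not change the bound of Lemma 4.2(b).

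With this charge, we can choose a *unit* of $\Theta(\lambda)$ time such that, apart from recursive calls,

- a call with $w<20B$ costs at most $w$ units;
- an ordinary round costs at most $k+w/B$ units;
- a switch costs at most $w$ units.

A switch is expensive, but it removes all of $C'$, and $C'$ is larger than the amount for which the recursive call is charged. The next lemma uses this surplus to avoid losing a constant factor at each level of recursion.

**Lemma 4.3.** A call of TRIM with recursion depth $d$ that returns $C$ costs at most

$$\Bigl(500+\frac{200\,d}{B}\Bigr)\min\Bigl(w-|C|,\ \frac w4\Bigr)\quad\text{units.}$$

Proof: We use induction on $d$. If $d=0$, the cost is at most $w$ and the minimum is at least $w/10$.

Let $d\ge1$ and $c=500+200(d-1)/B$. For a given round, put $\rho=\min(s-|C'|,\,s/4)$. The recursive call costs at most $c\rho$. By (3) we have $s/10\le\rho\le s/4$, and hence

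$$w/200\le\rho\le w/40 .$$

Define

$$\gamma=\begin{cases}\rho+k/500&\text{for an ordinary round,}\\ \rho+w/500&\text{for a switch.}\end{cases}$$

Since $c\ge500$ and $\gamma\ge w/200$, the whole round costs at most

$$c\gamma+w/B\le(c+200/B)\,\gamma .$$

Each round removes at least $\gamma$ marks from $C$. An ordinary round removes exactly $s-|C'|+k\ge\gamma$ marks. A switch removes all of $C'$, and by (3)

$$|C'|\ge0.29\,s=s/4+s/25\ge\rho+w/500=\gamma .$$

Summing over the rounds gives $\sum\gamma\le w-|C|$ for the final $C$.

The rounds before the last remove fewer than $w/10$ marks in total, and the last round has $\gamma\le w/40+w/500$. Thus also $\sum\gamma<w/4$, and the lemma follows. □

The window shrinks by a factor of at least 10 at each level, so $d\le\log_{10}K\le B$. A call of TRIM therefore costs $O(w\lambda)$.

Finally we prune and search. Start with the window $W$ of all marks at time $\tau$, whose description is built from the steps in $O(N\lambda)$ time. We maintain that the marks left of $W$ are low and those right of $W$ are high.

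While $|W|\ge B$, call TRIM, and let $u$ be the last mark of $L$ and $v$ the first mark of $R$. Their positions at time $\tau$ tell whether they are low or high.

- If $u$ exists and is high, all marks from $u$ onward are high. Continue with $L\setminus\{u\}$.
- If $v$ exists and is low, all marks up to $v$ are low. Continue with $R\setminus\{v\}$.
- Otherwise $L$ is low and $R$ is high. Continue with $C$.

If the new set is empty we stop, and otherwise we rebuild for it. By (3) it has at most $0.9|W|$ marks. A last window with fewer than $B$ marks is classified by Lemma 4.2(a).

The costs are bounded by a geometric series with sum $O(N\lambda)$. Lemma 3.1 and the substitution for $M$ in Section 2 then give an optimum solution in $O(N)$ further time. Since $\log B=O(\log\log N)$, we have proved the following.

**Theorem 4.1.** Suppose that (Q) has an optimum solution. With unit-cost arithmetic, one can be found deterministically in $O(N\log\log N)$ time if all $f_j$ and $g_j$ are convex and piecewise linear, and in $O(N(\log\log N)^2)$ time if they are convex and piecewise quadratic. □

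## 5. Concluding Remarks

By Theorem 4.1, for nonnegative weights $c_i$ and bounds $l_i\le r_i$, the problem

$$\min\ \sum_{i=1}^n c_i|x_i-a_i|\qquad\text{s.t. } l_i\le x_{i+1}-x_i\le r_i\quad(1\le i<n)$$

can be solved in $O(n\log\log n)$ time. The same holds for the linear-cost lot-sizing problems of [2] whenever they have an optimum solution. With squared errors, which includes the Lipschitz isotonic regression on a path of [1], or with the loss of Huber [4], the time is $O(n(\log\log n)^2)$.

We have not obtained linear time for (Q). Our blocks need about $\log N$ marks because they are scanned at each of $O(\log N)$ levels, and the remaining factor is the cost of working inside a block. The method also uses the chain structure, through which a known mark can be carried forward one step at a time. It does not cover constraints that form a tree.
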